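\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}

\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\fam}{\mathbb{S}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\AF}{\mathrm{AF}}
\newcommand{\SET}{\mathrm{SETAF}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\stb}{st}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\co}{co}
\newcommand{\PT}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\NEXP}{\mathsf{NEXP}}

\title{Expressiveness of Accrual in Strength-based Argumentation:\\ Signatures and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

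\begin{document}
\maketitle

\begin{abstract}
Strength-based Argumentation Frameworks (StrAFs) allow several weak arguments to accrue and jointly defeat a stronger one. They have been regarded as more expressive than Dung's frameworks, and their comparison with frameworks with collective attacks (SETAFs) has been left open. We settle both comparisons, in terms of signatures, for the weak and strong admissible, preferred, stable and complete semantics. For five of these eight semantics, including both preferred semantics, StrAFs realize exactly the same sets of extensions as Dung's frameworks, whatever operator aggregates the strengths. None of the eight can express ``any two out of three''. When strengths are summed, accrual nevertheless brings two gains. The first is succinctness: removing accrual from a StrAF with $n$ arguments takes, in the worst case and up to polynomial factors, $2^n$ arguments for admissible sets and $3^{n/3}$ for preferred extensions. The second is that the other three signatures strictly exceed Dung's. Still for the sum, we prove that realizability of an explicitly listed set of extensions is $\NP$-complete for the weak stable and weak complete semantics, and $\NEXP$-complete for the strong complete semantics. The latter signature therefore has, unconditionally, no characterization that can be checked in polynomial time.
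\end{abstract}

\section{Introduction}
In Abstract Argumentation \cite{Dung95}, every conflict opposes one argument to another. Yet several reasons that are individually too weak may prevail together, a phenomenon known as accrual \cite{Prakken05}. Frameworks with collective attacks (SETAFs) \cite{NielsenP06} represent such situations by listing the sets of arguments that succeed. The Strength-based Argumentation Frameworks (StrAFs) of Rossit, Mailly, Dimopoulos and Moraitis \cite{Rossit21} derive these sets instead: each argument has a strength, and attackers succeed when their aggregated strength reaches that of their target. Each semantics then has a strong variant, which forbids attacks inside an extension, and a weak one, which only forbids defeats.

Bacquey, Mailly, Moraitis and Rossit \cite{Bacquey22} developed the admissibility-based semantics of StrAFs. They showed that, in almost all cases, reasoning is no harder than in Dung's argumentation frameworks (AFs), which they read as a gain in expressiveness at no computational cost. They left open the comparison between the \emph{signatures} of StrAFs and SETAFs, {\em i.e.} between the sets of extensions that these formalisms can realize. Signatures were introduced by Dunne, Dvo\v{r}\'ak, Linsbichler and Woltran \cite{Dunne15}, who characterized them for most semantics of AFs. Dvo\v{r}\'ak, Fandinno and Woltran \cite{DvorakFW19} proved that SETAFs are strictly more expressive than AFs, and that their expressiveness grows with the permitted size of attacks. Since accruals can be arbitrarily large, one would expect StrAFs to stand high in this hierarchy.

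In this paper we locate the signatures of the weak and strong admissible, preferred, stable and complete semantics, and we find that this expectation fails. The strength of an argument measures both its contribution to an attack and its resistance to one. We show that, as a consequence, two admissible sets can be in collective conflict only if they are already in binary conflict. For every aggregation operator, the admissible and preferred signatures (weak and strong) and the strong stable signature are thus exactly Dung's. With the sum as operator, the simulation by AFs has an exponential cost, whose base we determine for the admissible and preferred semantics. The three remaining signatures do exceed Dung's for the sum, and we identify all the operators for which this happens. Finally, for the sum, we determine the complexity of recognizing each of the eight signatures: five are in $\PT$, two are $\NP$-complete, and the one of the strong complete semantics of \cite{Bacquey22} is $\NEXP$-complete.

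\section{Background Notions}\label{section:background}
We use the standard admissible ($\ad$), preferred ($\pr$), stable ($\stb$) and complete ($\co$) semantics of AFs \cite{Dung95} and SETAFs \cite{NielsenP06}. All frameworks are finite. We abbreviate $E\cup\{a\}$ by $E+a$.

A StrAF is a triple $F=\langle\A,\R,s\rangle$, where $\langle\A,\R\rangle$ is an AF and $s$ gives each argument a positive integer \emph{strength}.\footnote{For the sum, excluding strength $0$ loses nothing: multiplying the positive strengths by $|\A|+1$ and replacing $0$ by $1$ preserves all defeats.} An \emph{aggregation operator} $\oplus$ maps each non-empty finite multiset of strengths to a number, with $\oplus(x)=x$ for a single strength $x$. We need no other property of $\oplus$. The main example is $\oplus=\sum$.

\begin{definition}[Defeat and Defense \cite{Rossit21}]
A non-empty set $\kappa$ of attackers of $a$ (an \emph{accrual}) \emph{defeats} $a$, written $\kappa\rhd a$, if the aggregate of the strengths in $\kappa$ is at least $s(a)$. A defeat $\{b\}\rhd a$ is \emph{single}. For $E\subseteq\A$, the arguments that $E$ \emph{defeats} and \emph{defends} form the sets
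\[
E^+=\{a\mid \kappa\rhd a\text{ for some }\kappa\subseteq E\},\qquad
D(E)=\{a\mid \kappa\cap E^+\neq\emptyset\text{ whenever }\kappa\rhd a\}.
\]
\end{definition}

Both $E^+$ and $D(E)$ are monotone in $E$.

\begin{definition}[Semantics \cite{Rossit21,Bacquey22}]
A set $E$ is \emph{strongly conflict-free} if it contains no attack, and \emph{weakly conflict-free} if $E\cap E^+=\emptyset$. A strongly (resp. weakly) conflict-free set $E$ is
\begin{itemize}
\item \emph{strongly (resp. weakly) admissible} if $E\subseteq D(E)$;
\item \emph{strong (resp. weak) preferred} if it is a $\subseteq$-maximal strongly (resp. weakly) admissible set;
\item \emph{strong (resp. weak) stable} if $E\cup E^+=\A$.
\end{itemize}
A weakly admissible set $E$ is \emph{weak complete} if $D(E)\subseteq E$. A strongly admissible set $E$ is \emph{strong complete} if it contains every $a\in D(E)$ for which $E+a$ is strongly conflict-free.
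\end{definition}

The last notion is the revised one of \cite[Section~3.1]{Bacquey22}. We write $\sigma_X(F)$ for the set of extensions, where $X\in\{S,W\}$ stands for strong or weak. A stable extension $E$ is preferred. Indeed, an accrual that defeats a member of $E$ is not included in $E$, so it meets $E^+$, and no proper superset of $E$ is conflict-free. When all strengths are $1$, both variants of each semantics coincide with Dung's.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,thick,arg/.style={circle,draw,minimum size=8mm,inner sep=0pt}]
\node[arg,label=left:{$1$}] (b1) at (0,0.6) {$\bar u_1$};
\node[arg,label=left:{$1$}] (b2) at (0,-0.6) {$\bar u_2$};
\node[arg,label=above:{$1$}] (u1) at (1.8,0.6) {$u_1$};
\node[arg,label=below:{$1$}] (u2) at (1.8,-0.6) {$u_2$};
\node[arg,label=above:{$2$}] (e) at (3.6,0) {$e$};
\node[arg,label=above:{$2$}] (d) at (5.4,0) {$d$};
\draw[<->] (b1)--(u1); \draw[<->] (b2)--(u2); \draw[<->] (e)--(d);
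\draw[->] (u1)--(e); \draw[->] (u2)--(e);
\end{tikzpicture}
\caption{A StrAF with a collective defeat\label{fig:example}}
\end{figure}

\begin{example}\label{example:running}
In Figure~\ref{fig:example}, with $\oplus=\sum$, neither $u_1$ nor $u_2$ defeats $e$, but $\{u_1,u_2\}\rhd e$. The sets $\{u_1,u_2\}$ and $\{\bar u_1,u_2,e\}$ are weakly admissible. Only the first is strongly admissible.
\end{example}

\begin{definition}[Signature]
For a fixed $\oplus$, the \emph{signature} of $\sigma_X$ is $\Sigma_{\sigma_X}=\{\sigma_X(F)\mid F\text{ is a StrAF}\}$. Its elements are the \emph{realizable} families. The signatures $\Sigma^{\AF}_\sigma$ and $\Sigma^{\SET}_\sigma$ are defined likewise.
\end{definition}

A realization may use auxiliary arguments, provided that they occur in no extension. (If they could be projected out of extensions, even AFs and SETAFs would be equally expressive \cite{FlourisB19}.) Two arguments are \emph{compatible} in a family $\fam$ if some member of $\fam$ contains both.

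\begin{proposition}[\cite{Dunne15}; see \cite{Baumann14} for this form of the last item]\label{prop:dunne}
Let $\fam$ be a finite family of finite sets.
\begin{itemize}
\item $\fam\in\Sigma^{\AF}_{\ad}$ iff $\emptyset\in\fam$, and $E\cup E'\in\fam$ for all $E,E'\in\fam$ whose union is pairwise compatible.
\item $\fam\in\Sigma^{\AF}_{\pr}$ iff $\fam\neq\emptyset$, and the union of any two distinct members contains an incompatible pair.
\item $\fam\in\Sigma^{\AF}_{\stb}$ iff every member is a maximal pairwise compatible subset of $\bigcup\fam$.
\end{itemize}
\end{proposition}

Our graphs are undirected and may have loops. An \emph{independent} set contains neither an edge nor a loop. A graph with $n$ vertices has at most $3^{n/3}$ maximal independent sets \cite{MoonM65}.

\section{Signatures of StrAFs}\label{section:signatures}
We first show that collective defeats can be ignored when checking the conflict-freeness of a self-defending set. We deduce that five signatures collapse to Dung's, measure the cost of this collapse, and then treat the three other semantics. Unless stated otherwise, $\oplus$ is arbitrary.

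\subsection{Conflicts between Admissible Sets are Binary}
An attacker of $a$ that is at least as strong as $a$ defeats it alone. This gives the following alternative.

\begin{observation}\label{obs:alternative}
If $\kappa\rhd a$, then either $\{b\}\rhd a$ for some $b\in\kappa$, or $s(b)<s(a)$ for all $b\in\kappa$.
\end{observation}

We associate two graphs on $\A$ with a StrAF. In $G_S$, the arguments $a$ and $b$ (possibly equal) are adjacent if one attacks the other. In $G_W$, they are adjacent if one singly defeats the other.

\begin{lemma}[Weakest Argument Lemma]\label{lemma:weakest}
If $E\subseteq D(E)$ and $E$ is independent in $G_W$, then $E$ is weakly conflict-free.
\end{lemma}

\begin{proof}
Otherwise, choose $a\in E\cap E^+$ of minimum strength, and $\kappa\subseteq E$ with $\kappa\rhd a$. By independence and Observation~\ref{obs:alternative}, all members of $\kappa$ are strictly weaker than $a$. Since $a\in D(E)$, some $b\in\kappa$ lies in $E^+$. Then $b\in E\cap E^+$, contrary to the choice of $a$.
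\end{proof}

\begin{example}
The union of the two sets of Example~\ref{example:running} defends itself and contains the collective defeat $\{u_1,u_2\}\rhd e$. As the lemma predicts, it also contains a single defeat, between $u_1$ and $\bar u_1$.
\end{example}

The lemma allows us to describe the weak and strong semantics in the same terms.

\begin{definition}
Let $G$ be a graph on $\A$, and $\Phi:2^\A\to2^\A$ a monotone map. Then $\ad(G,\Phi)$ is the family of independent sets $E$ with $E\subseteq\Phi(E)$. The family $\co(G,\Phi)$ consists of those $E\in\ad(G,\Phi)$ for which there is no $a\in\Phi(E)\setminus E$ with $E+a$ independent.
\end{definition}

Two facts follow at once from monotonicity.
\begin{description}
\item[(F1)] A union of members of $\ad(G,\Phi)$ belongs to $\ad(G,\Phi)$ if it is independent.
\item[(F2)] If $E\in\ad(G,\Phi)\setminus\co(G,\Phi)$, then $E+a\in\ad(G,\Phi)$ for some $a\in\Phi(E)\setminus E$. Hence every member of $\ad(G,\Phi)$ is included in a member of $\co(G,\Phi)$.
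\end{description}

\begin{proposition}[Normal Form]\label{prop:normal}
For $X\in\{S,W\}$, $\ad_X(F)=\ad(G_X,D)$ and $\co_X(F)=\co(G_X,D)$. Moreover, if $E$ is weakly admissible, so is $D(E)$.
\end{proposition}

\begin{proof}
For $X=S$, the equalities restate the definitions. For $\ad_W$, apply Lemma~\ref{lemma:weakest}. Now let $E$ be weakly admissible. Then $D(E)\cap E^+=\emptyset$, because an accrual $\kappa\subseteq E$ defeating a member of $D(E)$ would meet $E^+$. If $\{b\}\rhd a$ with $a\in D(E)$, then $b\in E^+$, so $b\notin D(E)$. Thus $D(E)$ is independent in $G_W$, which gives the equality for $\co_W$. Finally, $D(E)\subseteq D(D(E))$ by monotonicity, so $D(E)$ is weakly admissible.
\end{proof}

This already excludes the simplest constraint that collective attacks can express.

\begin{proposition}[No Two out of Three]\label{prop:two-three}
For $\sigma\in\{\ad,\pr,\stb,\co\}$ and $X\in\{S,W\}$, if $\{a,b\}$, $\{b,c\}$ and $\{a,c\}$ belong to $\sigma_X(F)$, then some member of $\sigma_X(F)$ includes $\{a,b,c\}$. Consequently, $\Sigma^{\SET}_\sigma\nsubseteq\Sigma_{\sigma_X}$.
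\end{proposition}

\begin{proof}
The three pairs are admissible, so $\{a,b,c\}$ is independent in $G_X$, and admissible by (F1). It is then included in a complete extension by (F2). For $\pr$ and $\stb$, the hypothesis cannot hold with $a,b,c$ distinct, since the pairs are not maximal. On the other hand, consider the SETAF on $\{a,b,c\}$ in which any two arguments jointly attack the third. Under each of the four semantics, its maximal extensions are the three pairs.
\end{proof}

\subsection{Collapse to Dung's Signatures}
We now simulate the defense operator inside an AF. The use of self-attacking auxiliary arguments follows the canonical frameworks of \cite{Dunne15}.

\begin{theorem}[Collapse]\label{thm:collapse}
For every $\oplus$ and every $\sigma_X\in\{\ad_S,\ad_W,\pr_S,\pr_W,\stb_S\}$,
\[\Sigma_{\sigma_X}=\Sigma^{\AF}_\sigma.\]
If $F$ has $n$ arguments, $\sigma_X(F)$ is realized by an AF with at most $n+2^n$ arguments for $\sigma=\ad$, at most $n+n3^{n/3}$ for $\sigma=\pr$, and at most $n+3^{n/3}$ for $\stb_S$.
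\end{theorem}

\begin{proof}
Unit strengths give $\Sigma^{\AF}_\sigma\subseteq\Sigma_{\sigma_X}$. Conversely, fix $F$. Given $\mathcal Y\subseteq2^\A$, build an AF as follows. Replace each edge of $G_X$ by a mutual attack, and each loop by a self-attack. For each $Y\in\mathcal Y$, add a self-attacking argument $h_Y$ that is attacked by all of $\A\setminus Y$ and attacks all of $Y\setminus D(Y)$. Attacks within $\A$ are symmetric, so the admissible sets of this AF are the independent sets $E\subseteq\A$ such that
\begin{equation}\label{eq:condition}
E\subseteq Y\ \Longrightarrow\ E\subseteq D(Y)\qquad\text{for all }Y\in\mathcal Y.
\end{equation}
Every $E\in\ad_X(F)$ satisfies \eqref{eq:condition}, by monotonicity of $D$.

For $\ad_X$, take $\mathcal Y=2^\A$. The case $Y=E$ of \eqref{eq:condition} gives $E\subseteq D(E)$, and Proposition~\ref{prop:normal} concludes.

For $\pr_X$, start from each maximal independent set $M$ of $G_X$, and define $M_0=M$ and $M_{i+1}=M_i\cap D(M_i)$. The sequence is constant from $i=n$ on, so $M_n\in\ad_X(F)$ by Proposition~\ref{prop:normal}. Let $\mathcal Y$ consist of all the sets $M_i$ with $i<n$. An admissible set of the AF is included in some $M$, hence in $M_1,\dots,M_n$ by \eqref{eq:condition}. So every member of $\ad_X(F)$ is admissible in the AF, and every admissible set of the AF is included in a member of $\ad_X(F)$. The two families have the same maximal members.

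For $\stb_S$, note that a strong stable extension is a maximal independent set of $G_S$. Delete the vertices with loops, and replace the remaining edges by mutual attacks. The stable extensions of this AF are the maximal independent sets of $G_S$. For each such set $M\notin\stb_S(F)$, add a self-attacking argument attacked by the remaining vertices outside $M$. This removes $M$ and no other extension.
\end{proof}

Proposition~\ref{prop:dunne} therefore characterizes these five signatures exactly. The known bounds on the number of extensions of AFs \cite{BaumannS13,Dunne15,Ulbricht21} also survive accrual, as we show next. In contrast, the SETAF in which each set of $\lfloor n/2\rfloor$ arguments attacks all the others has $\binom{n}{\lfloor n/2\rfloor}$ stable extensions.

\begin{proposition}[Number of Extensions]\label{prop:count}
A StrAF with $n$ arguments has at most $3^{n/3}$ extensions under each of $\pr_S$, $\pr_W$, $\stb_S$ and $\stb_W$, and at most $3^{n/2}$ under $\co_W$.
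\end{proposition}

\begin{proof}
Each preferred extension is one of the sets $M_n$ above, and stable extensions are preferred.

For $\co_W$, let $N(E)$ be the set of neighbours of $E$ in $G_W$. If $E$ is weakly admissible, then $N(E)\subseteq E^+$. Let $E_1,E_2$ be weak complete with $N(E_1)=N(E_2)$. We prove by induction on $s(a)$ that $a\in E_1^+\Leftrightarrow a\in E_2^+$ and $a\in E_1\Leftrightarrow a\in E_2$. By symmetry, one direction suffices, and we use the two cases of Observation~\ref{obs:alternative}. If $\kappa\subseteq E_1$ defeats $a$, then either $a\in N(E_1)\subseteq E_2^+$, or $\kappa\subseteq E_2$ by induction. If $a\in E_1$ and $\kappa\rhd a$, then either $\kappa$ meets $N(E_1)\subseteq E_2^+$, or $\kappa$ meets $E_1^+$ in a weaker argument, which lies in $E_2^+$ by induction. So $a\in D(E_2)=E_2$.

Thus $N(E)$ determines the weak complete extension $E$. Now view $G_W$ as a symmetric AF. There, $E$ is admissible, hence so is the set $\hat E=\{a\mid N(\{a\})\subseteq N(E)\}$ that it defends. Since $N(\hat E)=N(E)$, the set $\hat E$ is complete and determines $E$. By \cite{Ulbricht21}, an AF with $n$ arguments has at most $3^{n/2}$ complete extensions.
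\end{proof}

\subsection{The Cost of Removing Accrual}
For the sum, the first two size bounds of Theorem~\ref{thm:collapse} are optimal up to polynomial factors.

\begin{proposition}[Succinctness]\label{prop:succinct}
Let $\oplus=\sum$ and $X\in\{S,W\}$. For infinitely many $n$, there is a StrAF $F$ with $n$ arguments such that every AF with admissible sets $\ad_X(F)$ has $\Omega(2^n/\sqrt n)$ arguments. The same holds for preferred extensions, with the bound $\Omega(3^{n/3}/n)$.
\end{proposition}

\begin{proof}
For admissible sets, take a set $U$ of $2k$ unattacked arguments of strength $1$. All of them attack a self-attacking argument $h$ of strength $k+1$, which attacks an argument $a$ of strength $1$. In both variants, the admissible sets are the sets $Z\subseteq U$ and the sets $Z+a$ with $|Z|>k$. Consider an AF with these admissible sets. If $|Z|=k$, then $Z$ is admissible, and $Z+a$ is conflict-free but not admissible. So some attacker $b_Z$ of $a$ is not attacked by $Z+a$. If $b_Z=b_{Z'}$ with $Z\neq Z'$, the admissible set $(Z\cup Z')+a$ fails to defend $a$. Hence the AF has at least $\binom{2k}{k}$ arguments, while $n=2k+2$.

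For preferred extensions, take $3k$ triples $\{u_{i,1},u_{i,2},u_{i,3}\}$ of arguments of strength $1$, with mutual attacks inside each triple. For $j=1,2,3$, all the $u_{i,j}$ attack a self-attacking argument $h_j$ of strength $k+1$. The three $h_j$ attack an argument $a$ of strength $3k+3$, so $a$ is defended as soon as one $h_j$ is defeated. Call a transversal of the triples \emph{balanced} if it uses each index $j$ exactly $k$ times. In both variants, the preferred extensions are the balanced transversals $Z$ and the sets $Z+a$ for unbalanced transversals $Z$.

Consider an AF with these preferred extensions. Each $u_{i,j}$ is compatible with $a$. As before, for each balanced $Z$, some attacker $b_Z$ of $a$ is not attacked by $Z+a$. Suppose that $b_Z=b_{Z'}$ with $Z\neq Z'$. In one triple where they differ, replace the choice of $Z$ by that of $Z'$. The result $Z''\subseteq Z\cup Z'$ is unbalanced, yet $Z''+a$ does not attack $b_Z$, a contradiction. Hence the AF has at least $(3k)!/(k!)^3=\Theta(3^{3k}/k)$ arguments, while $n=9k+4$.
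\end{proof}

\subsection{Semantics that Exceed Dung's Signatures}
Collective defeats still matter when an extension must reject every outside argument, or accept everything it defends. Call $\oplus$ \emph{cumulative} if there are positive integers $w_1,\dots,w_k,\theta$ with $\max_iw_i<\theta\leq\oplus(w_1,\dots,w_k)$. The sum is cumulative and the maximum is not.

\begin{theorem}[Separation]\label{thm:separation}
Let $\oplus$ be any aggregation operator.
\begin{enumerate}
\item For $\sigma\in\{\stb,\co\}$, $\Sigma^{\AF}_\sigma\subseteq\Sigma_{\sigma_W}\subsetneq\Sigma^{\SET}_\sigma$. The first inclusion is strict iff $\oplus$ is cumulative.
\item $\Sigma_{\stb_W}\subsetneq\Sigma^{\AF}_{\pr}\cup\{\emptyset\}$.
\item $\Sigma^{\AF}_{\co}\subsetneq\Sigma_{\co_S}$, and $\Sigma_{\co_S}$ is incomparable with $\Sigma^{\SET}_{\co}$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. The weak semantics are those of the SETAF whose attacks are the defeats of $F$. Together with Proposition~\ref{prop:two-three}, this gives the second inclusion and its strictness. If $\oplus$ is not cumulative, every defeating accrual contains a single defeater, so the weak semantics are those of the AF of single defeats.

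Otherwise, choose $w_1,\dots,w_k,\theta$ with $k$ minimum. Then $k\geq2$, and no proper submultiset of the $w_i$ reaches $\theta$. Take mutually attacking arguments $u_i,\bar u_i$ of strength $w_i$, and an argument $e$ of strength $\theta$ attacked by each member of $U=\{u_1,\dots,u_k\}$. The weak stable extensions are $U$ and the sets $Z+e$, for the other transversals $Z$ of the pairs. In an AF with these stable extensions, some $u_i$ would attack $e$. This is impossible, as each $u_i$ is compatible with $e$.

Now add an argument $d$ of strength $\theta$ in mutual attack with $e$, as in Figure~\ref{fig:example}. The sets $\{u_i\}$, $\{\bar u_1,e\}$ and $\{\bar u_1,d\}$ are weak complete, each $u_i$ is compatible with $e$, and $U+d$ is the only weak complete extension that includes $U$. Suppose that an AF has the same complete extensions. No extension contains both $d$ and $e$, so the union of $\{\bar u_1,e\}$ and $\{\bar u_1,d\}$ contains an attack, necessarily between $d$ and $e$. Since both sets are admissible, this attack is mutual. By (F1), $U$ is admissible in the AF, and by (F2) it defends $d$. So some $u_i$ attacks $e$, a contradiction.

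2. By Proposition~\ref{prop:dunne}, $\Sigma^{\AF}_{\pr}$ is closed under non-empty subfamilies. The inclusion thus follows from $\stb_W(F)\subseteq\pr_W(F)$ and Theorem~\ref{thm:collapse}.

For strictness, take twelve arguments $v^0,v^1$ with $v\in\mathbb Z_6$. Identify a face of the cube $\{0,1\}^{\mathbb Z_6}$ with the set of those $v^i$ such that coordinate $v$ equals $i$ on the whole face. For each $v$, take the edge that joins the indicator vectors of $\{v+1\}$ and $\{v,v+1\}$. These six edges are disjoint. Let $\fam$ consist of them and of the $52$ remaining vertices. The union of two distinct members contains some incompatible pair $v^0,v^1$, so $\fam\in\Sigma^{\AF}_{\pr}$. Two arguments from different coordinates hold together at $16>12$ vertices, so they are compatible. Suppose that $\fam=\stb_W(F)$, and let $v^i$ be a weakest one of the twelve arguments. The edge in direction $v$ contains neither $v^0$ nor $v^1$, so it defeats $v^i$. By Observation~\ref{obs:alternative}, one of its members defeats $v^i$ alone, which contradicts compatibility.

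3. If $a$ attacks a stronger argument $b$, and there is no other argument or attack, the strong complete extensions are $\{a\}$ and $\{b\}$. In contrast, every AF or SETAF has a least complete extension. Unit strengths and Proposition~\ref{prop:two-three} give the rest.
\end{proof}

\section{Complexity of Realizability}\label{section:complexity}
We now ask whether the three new signatures have descriptions as simple as those of Proposition~\ref{prop:dunne}. Throughout this section, $\oplus=\sum$. We study the following problem.
\begin{itemize}
\item $\sigma$-$X$-Real: given a family $\fam$ as an explicit list of sets, is $\fam\in\Sigma_{\sigma_X}$?
\end{itemize}
For the five semantics of Theorem~\ref{thm:collapse}, it is in $\PT$ by Proposition~\ref{prop:dunne}. For the others, even an upper bound needs an argument, since a realization may use any number of auxiliary arguments.

\subsection{Characterizations and Upper Bounds}
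We first describe what auxiliary arguments can achieve.

\begin{lemma}[Filtering]\label{lemma:filter}
Let $F_0$ be a StrAF on $\A$, with graphs $G_S,G_W$ and defense operator $D_0$.
\begin{enumerate}
\item Every $\fam\subseteq\stb_W(F_0)$ belongs to $\Sigma_{\stb_W}$.
\item Let $\Psi:2^\A\to2^\A$ be monotone, and $\Phi(E)=D_0(E)\cap\Psi(E)$. Then $\co(G_X,\Phi)\in\Sigma_{\co_X}$ for $X\in\{S,W\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. For each $E\in\stb_W(F_0)\setminus\fam$, add a self-attacking argument of strength $1$, attacked by all of $\A\setminus E$. Since stable extensions are pairwise incomparable, this removes exactly $E$.

2. For each $Y\subseteq\A$ and each $a\in\A\setminus\Psi(Y)$, add a block of $s(a)$ arguments of strength $1$. Each of them attacks itself and $a$, and is attacked by all of $\A\setminus Y$. A set $E\subseteq\A$ defeats the whole block if $E\nsubseteq Y$, and none of it otherwise. If $a\notin\Psi(E)$, the block for $(E,a)$ is undefeated and defeats $a$. If $a\in\Psi(E)$, then by monotonicity $E$ defeats every block that attacks $a$, so $E$ defends $a$ iff $a\in D_0(E)$. Thus the arguments of $\A$ that $E$ defends are those of $\Phi(E)$. The new arguments have loops in both graphs, and Proposition~\ref{prop:normal} concludes.
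\end{proof}

\begin{definition}[Certificate]
Let $\fam$ be a family of weakly admissible sets of a StrAF $F_0$ with defense operator $D_0$. A \emph{seed} is either $\emptyset$, or a union of two (possibly equal) members of $\fam$ that is independent in the graph $G_W$ of $F_0$. We say that $F_0$ \emph{certifies} $\fam$ if, for every seed $U$,
\begin{itemize}
\item $\fam$ has a least member $C(U)$ that includes $U$, and
\item iterating $Z\mapsto Z\cup(D_0(Z)\cap C(U))$ from $U$ reaches $C(U)$.
\end{itemize}
\end{definition}

The last item below characterizes realizability by the existence of an operator, in the spirit of \cite{Linsbichler16}.

\begin{proposition}[Characterizations]\label{prop:characterization}
Let $\fam$ be a finite family of finite sets.
\begin{enumerate}
\item $\fam\in\Sigma_{\stb_W}$ iff $\fam\subseteq\stb_W(F_0)$ for some StrAF $F_0$.
\item $\fam\in\Sigma_{\co_W}$ iff some StrAF $F_0$ certifies $\fam$.
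\item $\fam\in\Sigma_{\co_S}$ iff $\fam=\co(G,\Phi)$ for some graph $G$ and some monotone $\Phi$.
\end{enumerate}
In each case, the underlying set of arguments can be taken to be $\bigcup\fam$.
\end{proposition}

\begin{proof}
1. Restrict a realization to $\bigcup\fam$ for one direction, and use Lemma~\ref{lemma:filter} for the other.

2. Let $F$ realize $\fam$, and let $F_0$ be its restriction to $\bigcup\fam$. For $Z\subseteq\bigcup\fam$ we have $D(Z)\cap\bigcup\fam\subseteq D_0(Z)$. In particular, the members of $\fam$ are weakly admissible in $F_0$. A seed $U$ is weakly admissible in $F$ by (F1). By Proposition~\ref{prop:normal}, the chain $U\subseteq D(U)\subseteq D(D(U))\subseteq\cdots$ ends in a weak complete extension. By monotonicity, it is the least one that includes $U$. The iteration with $D_0$ includes this chain term by term, so $F_0$ certifies $\fam$.

Conversely, let $F_0$ certify $\fam$. Let $\Psi(E)$ be the union of the sets $C(U)$ over the seeds $U\subseteq E$, and define $\Phi$ as in Lemma~\ref{lemma:filter}. Any $E\in\ad(G_W,\Phi)$ is weakly admissible in $F_0$, so $D_0(E)$ is independent. Hence $\co(G_W,\Phi)$ consists of the independent sets $E$ with $E=\Phi(E)$. Each $E\in\fam$ is such a set, since $\Psi(E)=E\subseteq D_0(E)$.

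Now let $E$ be any such set, and $U\subseteq E$ a seed. If $Z\subseteq E$, then $D_0(Z)\cap C(U)\subseteq\Phi(E)=E$. So the iteration stays inside $E$, and $C(U)\subseteq E$. It follows that $E$ includes a member of $\fam$, and that any two members included in $E$ lie in a third one included in $E$. Let $E'$ be the greatest of these members. All seeds included in $E$ are included in $E'$, so $E\subseteq\Psi(E)=E'$. Thus $E=E'\in\fam$, and Lemma~\ref{lemma:filter} applies.

3. Necessity is Proposition~\ref{prop:normal}. By (F2), all members of $\ad(G,\Phi)$ are subsets of $\bigcup\fam$, so restricting $G$ and $\Phi$ to $\bigcup\fam$ changes neither $\ad(G,\Phi)$ nor $\co(G,\Phi)$. For sufficiency, make this restriction, after which $G$ has no loop. Give its $i$-th vertex strength $2^i$, and turn each edge into an attack from its weaker to its stronger end. This StrAF has $G_S=G$. It has no defeat, so every set defends every argument. Apply Lemma~\ref{lemma:filter} with $\Psi=\Phi$.
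\end{proof}

\begin{proposition}[Upper Bounds]\label{prop:upper}
$\stb$-$W$-Real and $\co$-$W$-Real are in $\NP$, and $\co$-$S$-Real is in $\NEXP$.
\end{proposition}

\begin{proof}
Let $n=|\bigcup\fam|$. For fixed attacks on $\bigcup\fam$, the defeats are determined by inequalities $s(a)\geq1$, together with $\sum_{b\in\kappa}s(b)-s(a)\geq0$ or $\leq-1$ for each accrual $\kappa$ attacking $a$. There are $n$ unknowns, and all coefficients lie in $\{-1,0,1\}$. A feasible system of this kind has a rational solution of size polynomial in $n$, regardless of the number of inequalities \cite[Chapter~10]{Schrijver86}. Clearing denominators gives an integer solution. So we can guess $F_0$ in the first two items of Proposition~\ref{prop:characterization}. The check is polynomial: there are at most $|\fam|^2+1$ seeds, and $a\in D_0(Z)$ iff the attackers of $a$ outside $Z^+$ have total strength below $s(a)$. For the third item, guess $G$ and the table of $\Phi$, and check them in exponential time.
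\end{proof}

\subsection{Weak Stable and Weak Complete Semantics}
Hardness comes from the fact that an argument brings the same strength to all of its attacks. We isolate this in a problem about threshold functions with shared weights. It is related to the consistency problem for threshold functions with weights in $\{0,1\}$ of Pitt and Valiant \cite{PittV88}.

A \emph{test} $\tau$ on a set $V$ of \emph{items} consists of a set $V_\tau\subseteq V$ and two disjoint families of subsets of $V_\tau$, called \emph{positive} and \emph{negative}. The negative family is closed under subsets. For $\mu:V\to\mathbb R_{>0}$, write $\mu(Z)=\sum_{v\in Z}\mu(v)$. We say that $\mu$ \emph{passes} $\tau$ if, for some $\Gamma_\tau\subseteq V_\tau$ and some real $\theta_\tau$, we have $\mu(Z\cap\Gamma_\tau)\geq\theta_\tau$ for all positive $Z$, and $\mu(Z\cap\Gamma_\tau)<\theta_\tau$ for all negative $Z$.

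Given a 3-CNF formula $\varphi$, let $V$ consist of both literals of each variable and of six more items $q,w,t_1,\dots,t_4$. We use the following tests, where $V_\tau$ is the set of items mentioned.
\begin{itemize}
\item For each variable $p$, the positive sets are $\{t_1,w\}$, $\{t_2,w\}$, $\{t_3,w\}$ and $\{p,\neg p,q,w\}$. The negative sets are the subsets of $\{p,\neg p,w\}$ and those of $\{q,w\}$.
\item For each clause $K$, the positive sets are $K$ and $\{t_1,\dots,t_4\}$. The negative sets are the proper subsets of $\{t_1,\dots,t_4\}$.
\end{itemize}

\begin{lemma}\label{lemma:tests}
If some $\mu$ passes all these tests, then $\varphi$ is satisfiable. If $\varphi$ is satisfiable, then some $\mu:V\to\{1,\dots,8\}$ passes all of them with $\theta_\tau=8$.
\end{lemma}

\begin{proof}
Let $\mu$ pass all tests, and put $t=\min_{i\leq3}\mu(t_i)$. In the test for $p$, comparing $\{p,\neg p,q,w\}$ with $\{q,w\}$ shows that $\Gamma_\tau$ meets $\{p,\neg p\}$. Comparing $\{t_i,w\}$ with $\{p,\neg p,w\}$ shows that $\mu(\Gamma_\tau\cap\{p,\neg p\})<\mu(t_i)$ for $i\leq3$. So $p$ or $\neg p$ has weight below $t$. In the test for $K$, all four $t_i$ belong to $\Gamma_\tau$, so $\mu(K)\geq\theta_\tau>\mu(\{t_1,t_2,t_3\})\geq3t$. Thus the literals of weight above $t$ form a consistent set that meets every clause.

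Given a model of $\varphi$, give weight $8$ to true literals, $1$ to false literals and to $q$, $2$ to each $t_i$, and $6$ to $w$. For a variable, let $\Gamma_\tau$ be $V_\tau$ without the true literal. Positive sets then have value $8$, and negative ones at most $7$. For a clause, let $\Gamma_\tau=V_\tau$. Positive sets have value at least $8$, and negative ones at most $6$.
\end{proof}

We now turn tests into arguments. Each item $v$ gives two arguments $v^0,v^1$. A \emph{gadget} is a pair $g=(\tau,\varepsilon)$ with $\varepsilon:V_\tau\to\{0,1\}$, and it has two private arguments $m_g,e_g$. A subset of $V_\tau$ is positive or negative for $g$ if it is so for $\tau$. For $Z\subseteq V_\tau$, let
\[
[Z]_g=\{m_g\}\cup\{v^{\varepsilon(v)}\mid v\in Z\}\cup\{v^{1-\varepsilon(v)}\mid v\in V_\tau\setminus Z\}.
\]
Since $|V_\tau|\leq7$, there are linearly many gadgets, each of constant size.

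\begin{lemma}\label{lemma:gadgets}
Suppose that, in some StrAF and for every gadget $g$, the set $[Z]_g$ defeats $e_g$ for all positive $Z$ and for no negative $Z$. Then $\varphi$ is satisfiable.
\end{lemma}

\begin{proof}
For each item $v$, choose $\varepsilon(v)$ with $s(v^{\varepsilon(v)})\leq s(v^{1-\varepsilon(v)})$, and put $\mu(v)=s(v^{\varepsilon(v)})$. Given $\tau$, consider the gadget $g$ formed with the restriction of this $\varepsilon$. The total strength of the attackers of $e_g$ in $[Z]_g$ has the form $\lambda_0+\sum_{v\in Z}\lambda_v$. Here $\lambda_v=\mu(v)$ if $v^{\varepsilon(v)}$ attacks $e_g$ and $v^{1-\varepsilon(v)}$ does not. In the three other cases, $\lambda_v\leq0$.

Let $\Gamma_\tau=\{v\in V_\tau\mid\lambda_v>0\}$ and $\theta_\tau=s(e_g)-\lambda_0$. If $Z$ is positive, then $\mu(Z\cap\Gamma_\tau)\geq\sum_{v\in Z}\lambda_v\geq\theta_\tau$. If $Z$ is negative, so is $Z\cap\Gamma_\tau$, whence $\mu(Z\cap\Gamma_\tau)<\theta_\tau$. Thus $\mu$ passes all tests, and Lemma~\ref{lemma:tests} applies.
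\end{proof}

\begin{theorem}[Weak Realizability]\label{thm:np}
For $\oplus=\sum$, $\stb$-$W$-Real and $\co$-$W$-Real are $\NP$-complete.
\end{theorem}

\begin{proof}
Membership is Proposition~\ref{prop:upper}. For hardness, we reduce from the satisfiability of $\varphi$.

\emph{Stable semantics.} Let $\fam$ consist, for all gadgets $g$, of the sets $[Z]_g$ with $Z$ positive and the sets $[Z]_g+e_g$ with $Z$ negative. Any realization of $\fam$ satisfies the hypothesis of Lemma~\ref{lemma:gadgets}.

Conversely, let $\varphi$ be satisfiable, and take $\mu$ and the sets $\Gamma_\tau$ from Lemma~\ref{lemma:tests}. Define $F_0$ as follows. The arguments $v^0,v^1$ have strength $\mu(v)$ and attack each other. For each $g=(\tau,\varepsilon)$, the arguments $m_g,e_g$ have strength $8$, and $v^{\varepsilon(v)}$ attacks $e_g$ for each $v\in\Gamma_\tau$. Finally, $m_g$ attacks every argument outside its \emph{scope} $\{m_g,e_g\}\cup\{v^0,v^1\mid v\in V_\tau\}$. The set $[Z]_g$ defeats every argument outside $[Z]_g+e_g$. It defeats $e_g$ if $Z$ is positive, and does not if $Z$ is negative. The only attacks inside $[Z]_g+e_g$ are directed at $e_g$. Hence $\fam\subseteq\stb_W(F_0)$, and $\fam$ is realizable.

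\emph{Complete semantics.} Add two arguments $d,z$, and an argument $m'_g$ for each gadget. A \emph{$g$-choice} is a set consisting of $m_g$ and of at most one of $v^0,v^1$ for each $v\in V_\tau$. Let $\fam'$ consist of the following sets, for all $g$:
\begin{itemize}
\item $\emptyset$, $\{z\}$, $\{d\}$, $\{m'_g\}$, $\{m'_g,d\}$ and $\{m'_g,e_g\}$;
\item every $g$-choice, except the sets $[Z]_g$ with $Z$ positive;
\item $Y+d$ for every $g$-choice $Y$;
\item $[Z]_g+e_g$ for every negative $Z$.
\end{itemize}

Suppose that $\fam'=\co_W(F)$. By (F1) and (F2), if no member includes the union of two given members, there is a single defeat between them. For $\{z\}$ and $\{d\}$, admissibility makes this defeat mutual, so $s(z)=s(d)$. Likewise $s(z)=s(m'_g)$. Since $m'_g$ and $d$ are compatible and equally strong, $m'_g$ does not attack $d$. The members $\{m'_g,d\}$ and $\{m'_g,e_g\}$ give a single defeat between $d$ and $e_g$. If $\{d\}\rhd e_g$, then $\{m'_g,e_g\}$ must defeat $d$, and only $e_g$ can take part. So $\{e_g\}\rhd d$ in either case.

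Let $Z$ be positive. The set $[Z]_g$ is a union of members $\{m_g,v^i\}$, and exactly one member includes it, namely $[Z]_g+d$. By (F1) and (F2), it defends $d$. Hence it defeats $e_g$. For negative $Z$, the set $[Z]_g+e_g$ is weakly conflict-free. By Lemma~\ref{lemma:gadgets}, $\varphi$ is satisfiable.

Conversely, let $\varphi$ be satisfiable. Extend $F_0$ by giving strength $8$ to $d$, $z$ and each $m'_g$. Call $z$, the $m_g$ and the $m'_g$ \emph{selectors}. Give $z$ the scope $\{z\}$, give $m'_g$ the scope $\{m'_g,d,e_g\}$, and add $d$ to the scope of $m_g$. Each selector attacks every argument outside its scope. Moreover, $d$ is in mutual attack with $z$ and with each $e_g$.

All members of $\fam'$ are weakly admissible. Indeed, the sets $[Z]_g+e_g$ with $Z$ negative are weak stable, and every other member contains no attack and singly defeats all its attackers. Distinct selectors defeat each other, so a seed contains at most one selector. It contains no pair $\{v^0,v^1\}$, $\{d,e_g\}$ or $\{d,z\}$ either. From the list above, a seed is therefore a member of $\fam'$ or a set $[Z]_g$ with $Z$ positive. In the second case, the least member including it is $[Z]_g+d$. Moreover $[Z]_g$ defends $d$, since it defeats $e_g$, and $m_g$ defeats the other attackers of $d$. So the extended StrAF certifies $\fam'$, and Proposition~\ref{prop:characterization} concludes.
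\end{proof}

\subsection{Strong Complete Semantics}
By Proposition~\ref{prop:characterization}, a strong complete realization must choose, for each admissible set outside $\fam$, an argument to add to it. A short list $\fam$ can force exponentially many such choices, and (F1) makes them interact. We first abstract this mechanism.

\begin{definition}[Growth System]
A \emph{growth system} consists of a loop-free graph $H$ on a set $V$, a set $L\subseteq V$, and a list of \emph{prohibitions} $(Y,c)$, where $c\notin Y$ and $Y+c$ is independent in $H$.
\begin{itemize}
\item The \emph{terminal} sets are $\emptyset$, the sets $\{\ell\}$ with $\ell\in L$, and the maximal independent sets of $H$.
\item A vertex $c\notin U$ is a \emph{move} at $U$ if $U+c$ is independent and no prohibition $(Y,c)$ has $U\subseteq Y$.
\item A \emph{solution} is a family $\B$ of independent sets that contains the terminal sets, is closed under independent unions, and in which each non-terminal $U$ has a move $c$ with $U+c\in\B$.
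\end{itemize}
\end{definition}

Given a growth system, introduce two new arguments $r_\pi,r'_\pi$, called \emph{tags}, for each prohibition $\pi=(Y,c)$. Let $\fam$ consist of the terminal sets and, for each $\pi$, of the four sets
\begin{equation}\label{eq:tagged}
Y+r_\pi,\qquad Y+c+r_\pi,\qquad Y+c+r'_\pi,\qquad Y+c+r_\pi+r'_\pi.
\end{equation}

\begin{lemma}\label{lemma:growth}
$\fam\in\Sigma_{\co_S}$ iff the growth system has a solution.
\end{lemma}

\begin{proof}
We use Proposition~\ref{prop:characterization}. Note that a subset of $V$ is included in a member of $\fam$ iff it is independent in $H$.

Suppose that $\fam=\co(G,\Phi)$, and let $\B=\{U\in\ad(G,\Phi)\mid U\subseteq V\}$. By (F2), the members of $\B$ are independent in $H$. Sets independent in $H$ are independent in $G$, so (F1) shows that $\B$ is closed under independent unions. It contains the terminal sets. Let $U\in\B$ be non-terminal. Then $U\notin\fam$, so $U+b\in\ad(G,\Phi)$ for some $b\in\Phi(U)\setminus U$.

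Assume that $b$ is a tag of some prohibition $(Y,c)$, and let $b'$ be the other tag. Since a member of $\fam$ includes $U+b$, we have $U\subseteq Y+c$. Hence $b\in\Phi(Y+c+b')$. As $Y+c+b'+b$ is independent in $G$, this contradicts $Y+c+b'\in\co(G,\Phi)$. So $b\in V$. Similarly, a prohibition $\pi=(Y,b)$ with $U\subseteq Y$ would give $b\in\Phi(Y+r_\pi)$ and contradict $Y+r_\pi\in\co(G,\Phi)$. Thus $b$ is a move, and $\B$ is a solution.

Conversely, let $\B$ be a solution. For each non-terminal $U\in\B$, fix a move $c_U$ with $U+c_U\in\B$. Let $G$ be the graph on $\bigcup\fam$ that joins the incompatible pairs. It induces $H$ on $V$. Put $\B'=\B\cup\fam$ and
\[
\Phi(E)=\bigcup\{U\in\B'\mid U\subseteq E\}\ \cup\ \{c_U\mid U\in\B\text{ is non-terminal and }U\subseteq E\}.
\]
The family $\B'$ is closed under unions that are independent in $G$. This is clear if no tag occurs. If a tag of $\pi=(Y,c)$ occurs, the union lies between $Y$ and $Y+c+r_\pi+r'_\pi$, and it contains $c$ whenever it contains $r'_\pi$. So it is one of the sets \eqref{eq:tagged}.

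Every $E\in\ad(G,\Phi)$ is a union of members of $\B'$: an element $c_U\in E$ with $U\subseteq E$ is covered by $U+c_U$. Hence $\ad(G,\Phi)=\B'$. A set $U\in\B'\setminus\fam$ is not in $\co(G,\Phi)$, because of $c_U$.

It remains to show that each $E\in\fam$ is in $\co(G,\Phi)$. Otherwise, there is a non-terminal $U\in\B$ with $U\subseteq E$, $c_U\notin E$ and $E+c_U$ independent in $G$. If $E$ is $\emptyset$ or some $\{\ell\}$, it has no non-terminal subset. If $E$ is a maximal independent set of $H$, then $E+c_U$ is not independent. If $E$ is one of the sets \eqref{eq:tagged}, compatibility with its tag forces $c_U=c$ and $E=Y+r_\pi$. Then $U\subseteq Y$, so $c_U$ is not a move. All cases are contradictory.
\end{proof}

\begin{theorem}[Strong Complete Realizability]\label{thm:nexp}
For $\oplus=\sum$, $\co$-$S$-Real is $\NEXP$-complete. In particular, it is not in $\NP$.
\end{theorem}

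\begin{proof}
Membership is Proposition~\ref{prop:upper}. The last claim follows from hardness and the nondeterministic time hierarchy theorem. For hardness, we use the following $\NEXP$-complete problem \cite{PapadimitriouY86}: given a Boolean circuit that computes the adjacency relation of a graph on $\{0,1\}^k$, is the graph 3-colourable? We may assume $k\geq2$.

As is usual for formulas with partially ordered quantifiers (see \cite{PetersonR79}), we work with two copies of the colouring. For $\alpha,\beta\in\{1,2,3\}$, introducing variables $z$ for the gates gives a CNF formula $\psi_{\alpha\beta}(x,y,z)$ of polynomial size such that, for $x,y\in\{0,1\}^k$,
\[
\exists z\,\psi_{\alpha\beta}(x,y,z)\iff(\alpha=\beta\text{ and }x,y\text{ are adjacent})\ \text{ or }\ (\alpha\neq\beta\text{ and }x=y).
\]
The graph is 3-colourable iff there are $f,g:\{0,1\}^k\to\{1,2,3\}$ such that
\begin{equation}\label{eq:colouring}
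\psi_{f(x)g(y)}(x,y,z)\text{ is false for all }x,y,z.
\end{equation}
Indeed, \eqref{eq:colouring} says that $f=g$ and that adjacent vertices receive different colours.

\emph{The growth system.} Let $L$ be the set of all literals over the variables of $x$, $y$ and $z$. Let $L_x$ and $L_y$ be the sets of literals over $x$ and over $y$. We identify an assignment with its set of true literals. The set $V$ consists of $L$, six \emph{colours} $a_1,a_2,a_3,b_1,b_2,b_3$, and \emph{exits}. There is one exit for each of the following pairs $(P,Q)$:
\begin{description}
\item[(E1)] $(\{v,\neg v\},\emptyset)$, for each variable $v$;
\item[(E2)] $(\emptyset,\{x_i,\neg x_i,y_j,\neg y_j\})$, for all $i,j$;
\item[(E3)] $(\{a_\alpha\},\{y_j,\neg y_j\})$ and $(\{b_\beta\},\{x_i,\neg x_i\})$, for all $\alpha,\beta,i,j$;
\item[(E4)] $(\{a_\alpha,b_\beta\},K)$, for all $\alpha,\beta$ and each clause $K$ of $\psi_{\alpha\beta}$.
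\end{description}
In $H$, the $a_\alpha$ form a triangle, the $b_\beta$ form a triangle, the exits form a clique, and each exit $(P,Q)$ is adjacent to the literals of $Q$. There are no other edges; in particular, complementary literals are not adjacent. Put $T_{\alpha\beta}=L+a_\alpha+b_\beta$. The prohibitions are, for all $\alpha,\beta$:
\begin{itemize}
\item $(T_{\alpha\beta}\setminus\{\ell\},\ \ell)$ for each $\ell\in L$;
\item $(L_y,a_\alpha)$ and $(L_x,b_\beta)$;
\item $(T_{\alpha\beta}\setminus(Q+p),\ c)$ for each exit $c=(P,Q)$ and each $p\in P$.
\end{itemize}
An independent set without exit is not maximal, as an exit (E1) can be added to it. So the maximal independent sets are the sets $(T_{\alpha\beta}\setminus Q)+c$ with $c=(P,Q)$. Hence the family $\fam$ of Lemma~\ref{lemma:growth} can be listed in polynomial time.

An independent set $U$ without exit is included in some $T_{\alpha\beta}$. The moves at $U$ are therefore as follows.
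\begin{itemize}
\item No literal is a move.
\item The colour $a_\alpha$ is a move iff $U$ contains none of $a_1,a_2,a_3$ and $U\nsubseteq L_y$. Symmetrically for $b_\beta$.
\item The exit $(P,Q)$ is a move iff $P\subseteq U$ and $Q\cap U=\emptyset$.
\end{itemize}

\emph{From a solution to a colouring.} Let $\B$ be a solution. It contains all subsets of $L$, since they are independent unions of terminal sets. An assignment $x\subseteq L_x$ is non-terminal, and its only moves are $a_1,a_2,a_3$. Choose $f(x)$ with $x+a_{f(x)}\in\B$. Similarly, choose $g(y)$ with $y+b_{g(y)}\in\B$. Suppose that $(x,y,z)$ satisfies $\psi_{f(x)g(y)}$. By closure under unions,
\[U=x\cup y\cup z\cup\{a_{f(x)},b_{g(y)}\}\]
belongs to $\B$, and it is non-terminal. No literal or colour is a move at $U$. No exit (E1) is a move, since $U$ is consistent. No exit (E2) or (E3) is a move, since $U$ assigns all the $x_i$ and $y_j$. No exit (E4) is a move, since $U$ meets every clause of $\psi_{f(x)g(y)}$. This contradiction proves \eqref{eq:colouring}.

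\emph{From a colouring to a solution.} Let $f,g$ satisfy \eqref{eq:colouring}. Let $\B$ consist of all independent sets that contain an exit, and of those independent sets $U$ without exit such that
\begin{itemize}
\item if $a_\alpha\in U$, then $U$ includes a full assignment $x$ with $f(x)=\alpha$;
\item if $b_\beta\in U$, then $U$ includes a full assignment $y$ with $g(y)=\beta$.
\end{itemize}
This family contains the terminal sets and is closed under independent unions. Let $U\in\B$ be non-terminal. We give a move that stays in $\B$, using the first case that applies.
\begin{enumerate}
\item If $U$ contains an exit, no prohibition $(Y,c)$ has $U\subseteq Y$. As $U$ is not maximal, it has a move.
\item If $U$ contains complementary literals, add an exit (E1).
\item If $U$ includes a full assignment $x$ but no colour $a_\alpha$, add $a_{f(x)}$. Proceed symmetrically for $y$.
\item If $U$ includes neither a full $x$ nor a full $y$, add an exit (E2).
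\item If $U$ includes exactly one of them, it contains the corresponding colour. Add an exit (E3).
\item Otherwise, $U$ includes a unique $x$ and a unique $y$, and its colours are $a_{f(x)}$ and $b_{g(y)}$. Extend $U\cap L$ to an assignment of all variables. By \eqref{eq:colouring}, this assignment falsifies a clause $K$ of $\psi_{f(x)g(y)}$. Then $K\cap U=\emptyset$, and we add the corresponding exit (E4).
\end{enumerate}
So $\B$ is a solution. By Lemma~\ref{lemma:growth}, $\fam$ is realizable iff the graph is 3-colourable.
\end{proof}

Table~\ref{tab:summary} gathers the results of Sections~\ref{section:signatures} and~\ref{section:complexity}.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c}
Semantics & Compared with $\Sigma^{\AF}_\sigma$ & Compared with $\Sigma^{\SET}_\sigma$ & Realizability\\ \hline
$\ad_S,\ad_W$ & equal & strictly smaller & in $\PT$\\
$\pr_S,\pr_W$ & equal & strictly smaller & in $\PT$\\
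$\stb_S$ & equal & strictly smaller & in $\PT$\\
$\stb_W$ & strictly larger & strictly smaller & $\NP$-complete\\
$\co_W$ & strictly larger & strictly smaller & $\NP$-complete\\
$\co_S$ & strictly larger & incomparable & $\NEXP$-complete
\end{tabular}
\caption{Signatures of StrAFs for $\oplus=\sum$. The first three rows and the comparison with SETAFs hold for every aggregation operator.\label{tab:summary}}
\end{table}

\section{Conclusion}\label{section:conclusion}
We have compared the signatures of StrAFs with those of AFs and SETAFs for the eight admissibility-based semantics considered in \cite{Bacquey22}, which answers the question raised there. Under the admissible and preferred semantics, no aggregation operator lets accrual realize anything beyond Dung's frameworks, although the sum can make the representation exponentially smaller. For the sum, new sets of extensions do arise under the weak stable and the two complete semantics, and recognizing them is $\NP$-complete or $\NEXP$-complete. Our characterizations of these three signatures quantify over certificates. The hardness results rule out polynomial-time criteria, unconditionally for the strong complete semantics, and unless $\PT=\NP$ for the other two.

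The collapse has a consequence for the design of other models of accrual. The proof of Lemma~\ref{lemma:weakest} only uses a ranking of the arguments in which every minimal collective defeat with several attackers points strictly upwards. With Dung's notion of defense, a model that is meant to express irreducibly collective conflicts must give up such a ranking, for instance by separating the force of an argument from its resistance.

Two questions remain open: the exact cost of removing accrual under the strong stable semantics, and the maximal number of strong complete extensions. It would also be useful to know how the complexity of realizability depends on the operator, beyond the sum.

\end{document}
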